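# A short proof of the moderate deviation principle for the Robbins–Monro process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miao and Dong proved a moderate deviation principle for the Robbins–Monro process with steps $a/n$. The errors are bounded, centered, independent and identically distributed, the starting point is bounded, and the regression function $M$ lies between two lines of positive slope through its zero $\theta$, with $aM'(\theta)>1$. We give a short proof in this setting, based on a deterministic comparison between the process and its linearization. The proof needs no second derivative of $M$ and covers every scale $b_n\to\infty$ with $b_n=o(\sqrt n)$.

*Keywords:* Robbins–Monro process; moderate deviation; pathwise inequality; linearization

2020 Mathematics Subject Classification: Primary 62L20; Secondary 60F10

## 1. Introduction

The method of Robbins and Monro [12] locates the zero $\theta$ of a function $M\colon\mathbb R\to\mathbb R$ from noisy evaluations. At stage $n$ one observes $Y_n=M(X_n)+V_n$, where $X_n$ is the current estimate and $V_n$ is an error. With harmonic steps, the next estimate is

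$$X_{n+1}=X_n-\frac an\,(M(X_n)+V_n),\qquad n\ge1,\tag{1.1}$$

where $a>0$ is fixed. An equation $M(\theta)=\alpha$ is treated by replacing $M$ with $M-\alpha$.

Conditions for almost sure convergence were given by Blum [1], and conditions for asymptotic normality by Chung [4] and Sacks [14]. Kersting [10] and Ruppert [13] approximated the process almost surely by weighted sums of the errors. Bounds for tail probabilities can be found in Woodroofe [16], Frikha and Menozzi [8], and Shi *et al.* [15]. Dupuis and Johnson [6] studied moderate deviations for recursions with a small constant step over a finite time horizon.

For (1.1), moderate deviations are deviations of $X_n-\theta$ of order $b_n/\sqrt n$, where $b_n\to\infty$ and $b_n=o(\sqrt n)$. Miao and Dong [11, Theorem 2.1] found the logarithmic asymptotics of their probabilities, and theirs is the only earlier proof of that theorem known to us. They expand $M$ to second order and control the accumulated remainder by a weighted union bound over all past iterates. This calls for an exponential inequality for each $X_k$, used at levels that depend on both $k$ and $n$. They derive that inequality from a last-exit decomposition and a uniform bound on the process.

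The purpose of this note is to replace that analysis with one deterministic statement. Let $U_n$ solve the linearized recursion with the same errors. Under the assumptions of Section 2.1, and for $aM'(\theta)>1$, we show the following. If the partial sums of the errors stay in $[-R,R]$ up to time $n$, where $1\le R=o(n)$, then $X_n-\theta-U_n=o(R/n)$. One application of Hoeffding's maximal inequality then reduces the theorem to the case of $U_n$, which is a sum of independent terms. We need no tail estimate for the intermediate iterates, no Taylor expansion of $M$, and no exact asymptotics for the weights.

The tools are classical. Lemma 2.2 is a finite form of Chung's lemma [4]. Writing $M(X_k)$ as a random multiple of $X_k-\theta$ is a standard device, used for instance in [7] and [11]. Comparison with a weighted sum of the errors is the idea of [10] and [13]. Bravo and Cominetti [2] and Chandak [3] subtract an averaged noise sequence to obtain error bounds for nonexpansive and contractive iterations, respectively. The linear term is handled by the Gärtner–Ellis theorem, as in [11]. Our contribution is the uniform estimate of Proposition 2.1 and the proof that results from it.

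Section 2.1 lists the assumptions, Section 2.2 proves the pathwise inequality, and Section 2.3 deduces the moderate deviation principle.

## 2. Main results

### 2.1. Assumptions and notation

**Assumption 2.1.** *The errors $V_n$ are independent and identically distributed, with mean $0$ and variance $\sigma^2$. For some $L>0$, we have $|X_1|\le L$ and $|V_n|\le L$ almost surely.*

**Assumption 2.2.** *The function $M$ is Borel measurable, $M(\theta)=0$, and there are constants $0<K_1\le K_2$ such that*

$$K_1\le\frac{M(x)}{x-\theta}\le K_2,\qquad x\ne\theta.$$

**Assumption 2.3.** *The derivative $\alpha_1=M'(\theta)$ exists.*

**Assumption 2.4.** *The positive numbers $b_n$ satisfy $b_n\to\infty$ and $b_n/\sqrt n\to0$.*

**Remark 2.1.** These conditions follow from those of [11]. Our Assumption 2.2 combines Assumptions 2.2 and 2.3 of that paper. There it is also required that $M''$ be bounded, that $X_1$ be independent of the errors, and that $b_n=O(n^{1/(2(1+\gamma))})$ for some $\gamma>0$.

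After a translation and an enlargement of $L$, we may take $\theta=0$ in all proofs. We also discard the null set on which the bounds of Assumption 2.1 fail. Put $c=a\alpha_1$, so that $aK_1\le c\le aK_2$, and suppose throughout that $c>1$. Let $N=\lceil aK_2\rceil$; then $N\ge c$ and $N\ge2$. The letter $C$ denotes positive constants that depend only on $a,\alpha_1,K_1,K_2,L$.

Define $S_n=V_1+\dots+V_n$ and

$$\beta_{kn}=\prod_{j=k+1}^n\Big(1-\frac cj\Big),\qquad w_{kn}=\frac ak\,\beta_{kn},\qquad h_n=\Big(\sum_{k=1}^n w_{kn}^2\Big)^{-1/2},$$

with $\beta_{nn}=1$. This $h_n$ is the normalization of [11]. The linearized process is

$$U_1=0,\qquad U_{k+1}=\Big(1-\frac ck\Big)U_k-\frac akV_k,\tag{2.1}$$

so that $U_{n+1}=-\sum_{k=1}^n w_{kn}V_k$. Since $N$ is fixed and $|M(x)|\le K_2|x|$, we have $|X_N|+|U_N|\le C$.

**Lemma 2.1.** *For all large $n$, we have $\max_{1\le k\le n}|w_{kn}|\le C/n$ and $h_n\le2\alpha_1\sqrt n$.*

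*Proof.* For $j\ge N$ we have $0\le1-c/j\le1-1/j$. Hence $0\le\beta_{kn}\le k/n$ for $N\le k\le n$, and $|\beta_{kn}|\le C\beta_{Nn}\le C/n$ for $0\le k<N$. This gives the first bound. Since $\alpha_1w_{kn}=\beta_{kn}-\beta_{k-1,n}$, the Cauchy–Schwarz inequality gives

$$\frac{\alpha_1\sqrt n}{h_n}\ge\alpha_1\sum_{k=1}^n w_{kn}=1-\beta_{0n}\to1.\qquad\square$$

### 2.2. Pathwise inequality

The following estimate is the only place where the nonlinearity of $M$ has to be dealt with. Its proof uses no property of the errors other than the bound $|V_k|\le L$.

**Proposition 2.1.** *Suppose that Assumptions 2.1–2.3 hold, $\theta=0$, and $a\alpha_1>1$. For every $\varepsilon>0$ there is a nonrandom $\delta>0$ such that, for all $n$ and all $R$ with $1\le R\le\delta n$,*

$$\max_{j<n}|S_j|\le R\quad\Longrightarrow\quad|X_n-U_n|\le\frac{\varepsilon R}{n}.$$

We prepare the proof with two elementary lemmas.

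**Lemma 2.2.** *Let $m\le n$ be integers, $0<q<p\le m$, and $B\ge0$. If nonnegative numbers $x_m,\dots,x_n$ satisfy $x_{k+1}\le(1-p/k)x_k+Bk^{-1-q}$ for $m\le k<n$, then*

$$x_k\le x_m\Big(\frac mk\Big)^p+\frac{B}{p-q}\,k^{-q},\qquad m\le k\le n.$$

*Proof.* The bound holds at $k=m$. If it holds at $k<n$, then

$$x_{k+1}\le x_mm^p\Big(1-\frac pk\Big)k^{-p}+\frac B{p-q}\Big(1-\frac qk\Big)k^{-q}.$$

By convexity, $(1-s/k)k^{-s}\le(k+1)^{-s}$ for $s>0$, so it holds at $k+1$. $\square$

**Lemma 2.3.** *For $k\ge N$, we have $k|U_k|\le C(1+\max_{j<k}|S_j|)$.*

*Proof.* Put $W_k=(k-1)U_k+aS_{k-1}$. By (2.1),

$$W_{k+1}=(k-c)U_k+aS_{k-1}=\frac{k-c}{k-1}\,W_k+\frac{c-1}{k-1}\,aS_{k-1}.$$

For $k\ge N$ this is a convex combination of $W_k$ and $aS_{k-1}$. By induction, $|W_k|\le|W_N|+a\max_{j<k}|S_j|$. Therefore $(k-1)|U_k|\le C+2a\max_{j<k}|S_j|$. $\square$

*Proof of Proposition 2.1.* Let $R\ge1$, $n\ge N$, and $\max_{j<n}|S_j|\le R$. Since also $|S_j|\le Lj$, Lemma 2.3 yields

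$$|U_k|\le C\min(1,R/k),\qquad N\le k\le n.\tag{2.2}$$

Set $c_k=aM(X_k)/X_k$, with $c_k=c$ if $X_k=0$. Then $aK_1\le c_k\le N$, and (1.1) is the recursion (2.1) with $c_k$ in place of $c$. On subtracting the two, the errors cancel, and $D_k=|X_k-U_k|$ satisfies

$$D_{k+1}\le\Big(1-\frac{c_k}k\Big)D_k+\frac{|c_k-c|\,|U_k|}{k},\qquad k\ge N.\tag{2.3}$$

We apply Lemma 2.2 to (2.3) twice.

First we use only $c_k\ge aK_1$ and $|c_k-c|\le N$. Let $\kappa=\min(1,aK_1/2)$. By (2.2), $|U_k|\le C(R/k)^\kappa$. Lemma 2.2 with $m=N$, $p=aK_1$, $q=\kappa$, and $B=CR^\kappa$ gives $D_k\le C(N/k)^{aK_1}+C(R/k)^\kappa$. As $R\ge1$, it follows that

$$D_k+|X_k|\le C(R/k)^\kappa,\qquad N\le k\le n.\tag{2.4}$$

Now let $p=(1+c)/2>1$ and $0<\eta\le c-p$. Since $aM(x)/x\to c$ as $x\to0$, (2.4) provides a nonrandom $A=A(\eta)\ge N$, independent of $R$ and $n$, such that

$$|c_k-c|\le\eta\qquad\text{for }AR\le k\le n.$$

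Suppose that $R\le\delta n$ with $\delta\le1/(2A)$, a condition that also ensures $n\ge N$. Then $m=\lceil AR\rceil$ satisfies $N\le m\le2AR\le n$, and $D_m\le C$ by (2.4). By (2.2) and (2.3),

$$D_{k+1}\le\Big(1-\frac pk\Big)D_k+\frac{C\eta R}{k^2},\qquad m\le k<n.$$

Lemma 2.2 with $q=1$ gives

$$D_n\le C\Big(\frac{2AR}{n}\Big)^p+\frac{C\eta R}{n}\le C\,(A^p\delta^{p-1}+\eta)\,\frac Rn.$$

The constant $C$ does not depend on $\eta$ or $\delta$. Choose $\eta$ so that $C\eta\le\varepsilon/2$, and then $\delta\le1/(2A)$ so that $CA^p\delta^{p-1}\le\varepsilon/2$. $\square$

### 2.3. Moderate deviation principle

By Remark 2.1, the next result contains [11, Theorem 2.1].

**Theorem 2.1.** *Suppose that Assumptions 2.1–2.4 hold and $a\alpha_1>1$. Then, for every $r>0$,*

$$\lim_{n\to\infty}\frac1{b_n^2}\log\mathbb P(h_n|X_{n+1}-\theta|\ge rb_n)=-\frac{r^2}{2\sigma^2},$$

*where the right-hand side is read as $-\infty$ if $\sigma=0$.*

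The proof quotes two standard facts. The first is Hoeffding's inequality in its maximal form [9, Section 2]: for sums $S_j$ of independent centered variables bounded by $L$,

$$\mathbb P\Big(\max_{j\le n}|S_j|>R\Big)\le2\exp\Big(-\frac{R^2}{2nL^2}\Big),\qquad R>0.\tag{2.5}$$

The second is a special case of the Gärtner–Ellis theorem [5, Theorem 2.3.6]. Let $b_n\to\infty$ and $\sigma>0$, and let real random variables $Z_n$ satisfy $b_n^{-2}\log\mathbb Ee^{\lambda b_nZ_n}\to\lambda^2\sigma^2/2$ for all $\lambda\in\mathbb R$. Then $b_n^{-2}\log\mathbb P(|Z_n|\ge rb_n)\to-r^2/(2\sigma^2)$ for all $r>0$.

*Proof of Theorem 2.1.* We begin with the linear process. As $V_1$ is bounded and centered, $\psi(u):=\log\mathbb Ee^{uV_1}=\sigma^2u^2/2+o(u^2)$ as $u\to0$. Fix $\lambda\in\mathbb R$ and put $u_{kn}=-\lambda b_nh_nw_{kn}$. Then $\sum_ku_{kn}^2=\lambda^2b_n^2$, while Lemma 2.1 gives $\max_k|u_{kn}|\le C|\lambda|b_n/\sqrt n\to0$. Hence

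$$\frac1{b_n^2}\log\mathbb Ee^{\lambda b_nh_nU_{n+1}}=\frac1{b_n^2}\sum_{k=1}^n\psi(u_{kn})\to\frac{\lambda^2\sigma^2}2.$$

By the Gärtner–Ellis theorem, for every $r>0$,

$$\lim_{n\to\infty}\frac1{b_n^2}\log\mathbb P(h_n|U_{n+1}|\ge rb_n)=-\frac{r^2}{2\sigma^2}.\tag{2.6}$$

If $\sigma=0$, then $U_{n+1}=0$ almost surely and (2.6) is trivial.

Next, fix $s\in(0,r)$ and $K>0$. Apply Proposition 2.1 at time $n+1$ with $\varepsilon=s/(2\alpha_1K)$ and $R=Kb_n\sqrt n$. By Assumption 2.4, $1\le R\le\delta n$ for all large $n$. For large $n$, on the event $\{\max_{j\le n}|S_j|\le R\}$, we thus have

$$h_n|X_{n+1}-U_{n+1}|\le2\alpha_1\sqrt n\,\frac{\varepsilon R}{n}=sb_n.$$

So (2.5) shows that, for all large $n$,

$$\pi_n:=\mathbb P(h_n|X_{n+1}-U_{n+1}|>sb_n)\le2\exp\Big(-\frac{K^2b_n^2}{2L^2}\Big).$$

Since $K$ is arbitrary, $b_n^{-2}\log\pi_n\to-\infty$. Finally,

$$\mathbb P(h_n|U_{n+1}|\ge(r+s)b_n)-\pi_n\le\mathbb P(h_n|X_{n+1}|\ge rb_n)\le\mathbb P(h_n|U_{n+1}|\ge(r-s)b_n)+\pi_n.$$

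By (2.6), every limit point of $b_n^{-2}\log\mathbb P(h_n|X_{n+1}|\ge rb_n)$ lies between $-(r+s)^2/(2\sigma^2)$ and $-(r-s)^2/(2\sigma^2)$. Letting $s\downarrow0$ proves the theorem. $\square$
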